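# A Short Proof of the Optimal Rates for Agnostic Nyström Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Liu and Wang (2023) state that Nyström kernel ridge regression attains the capacity-dependent rate $n^{-2r/(2r+\gamma)}$ whenever $2r+\gamma\ge\alpha$, even if the target lies outside the hypothesis space. We give a short variational proof that treats all $r\in(0,1]$ at once. Completing a square reduces the excess risk to a sample mean and a distance, and the normal equation bounds the distance in one line. The only results quoted are the Golden–Thompson and Bernstein inequalities. A second-moment argument also removes the logarithmic factor that earlier proofs require in the number of centers. Two examples mark the limits of the statement.

## 1. Introduction

Kernel ridge regression (KRR) learns from a finite sample at optimal rates (Caponnetto & De Vito, 2007), but a direct solver takes cubic time. The Nyström method lowers the cost by searching only the span of $M$ sampled kernel sections (Williams & Seeger, 2001). Rudi et al. (2015) showed that this preserves the rate when the regression function belongs to the reproducing kernel Hilbert space (RKHS). The main theorem of Li et al. (2023, Theorem 3.9) concerns the agnostic setting, where it need not.

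Their proof represents four estimators by operators and bounds products of fractional powers of these operators, separately for $r<1/2$ and $r\ge1/2$. *The aim here is to prove the same theorem without this operator calculus.* The point is that the centers only have to approximate one function, the regularized population solution. Its normal equation bounds the Nyström error by a constant times the bias, whatever the smoothness of the target.

### 1.1. Related Work

**1) Agnostic Nyström learning.** Lin & Cevher (2018) obtained the rate for $2r+\gamma>1$. Wang & Wang (2026) enlarged the range under an embedding condition. Both use operator methods, and both also treat other spectral algorithms and stronger norms, which we do not. Della Vecchia et al. (2020) compare with a projection of the population solution, as we do, in their study of convex losses.

**2) Projection arguments.** Our two deterministic steps adapt classical ideas. Lemma A.4 is a form of Céa's lemma. Filipovic & Tissot-Daguette (2026, Proposition 3.9) state the underlying projection property for Nyström spaces with fixed data. Lemma A.6 is the Aubin–Nitsche doubling trick of kernel interpolation (Schaback, 1999; Sloan & Kaarnioja, 2023), applied to the population solution.

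**3) Probabilistic arguments.** Centering the residual at the population solution follows Smale & Zhou (2007). Bounding that solution uniformly through an embedding follows Fischer & Steinwart (2020). Lemma A.3 is a standard concentration bound, which we prove by the method of Ahlswede & Winter (2002) with the test function of Hsu et al. (2012). Lemma A.7 iterates Maurey's empirical method (Pisier, 1981) on fresh batches, in the spirit of Gross (2011) and Krieg (2019).

### 1.2. Contributions

**1) A simpler proof.** Lemmas A.3–A.6 prove the theorem under the explicit condition on $M$ used by Li et al. None of their lemmas is used.

**2) Fewer centers.** Lemma A.7 shows that $M\gtrsim n^{\alpha/(2r+\gamma)}$ suffices literally, with no hidden $\log n$. To our knowledge this had not been proved.

**3) Limits of the statement.** We show how the case $2r+\gamma=\alpha$ must be read, and that leverage score sampling cannot replace the compatibility assumption.

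All proofs are in Appendix A.

## 2. Backgrounds

Let $(x_i,y_i)_{i=1}^n$ be i.i.d. from $\rho$ on $\mathcal X\times[-B,B]$, with marginal $\rho_X$. Let $K\neq0$ be a Mercer kernel with $K(x,x)\le\kappa^2$, where $\kappa\ge1$. Its separable RKHS is $(\mathcal H,\langle\cdot,\cdot\rangle_K)$, and $K_x=K(x,\cdot)$. The inner product of $L^2_{\rho_X}$ is $\langle\cdot,\cdot\rangle_\rho$.

### 2.1. KRR and KRR-Nyström

KRR minimizes
$$\widehat J(f)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\|f\|_K^2$$
over $\mathcal H$. Given centers $\tilde x_1,\dots,\tilde x_M$ among the inputs, the Nyström estimator $\widehat f_{M,\lambda}$ minimizes $\widehat J$ over $\mathcal H_M=\operatorname{span}\{K_{\tilde x_j}\}_{j=1}^M$.

### 2.2. Sampling Strategies

*Uniform sampling* selects $M\le n$ distinct indices at random, independently of the data. The centers are then i.i.d. from $\rho_X$.

*Data-dependent sampling* uses the leverage scores $l_\lambda(i)=(\mathbf K(\mathbf K+\lambda nI)^{-1})_{ii}$ of the kernel matrix $\mathbf K$, and their sum $\widetilde{\mathcal N}(\lambda)$. Indices are drawn independently with probabilities $p_i\ge l_\lambda(i)/(q\widetilde{\mathcal N}(\lambda))$. Exact scores give $q=1$, and $q>1$ allows approximate ones.

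## 3. Main Results

Write $\mathcal E(f)=\mathbb E(f(x)-y)^2$ and $f_\rho(x)=\mathbb E[y\mid x]$. The excess risk is $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$.

**Definition 3.1 (Operators).** For $w\in L^2_{\rho_X}$, let $Lw=\int w(x)K_x\,d\rho_X(x)\in\mathcal H$. We also regard $L$ as an operator on $L^2_{\rho_X}$. As an operator on $\mathcal H$, the same map is the covariance $C=\mathbb E[K_x\otimes K_x]$.

**Definition 3.2 (Effective dimensions).** For $t>0$, let
$$\mathcal N_x(t)=\langle K_x,(C+t)^{-1}K_x\rangle_K,\qquad \mathcal N(t)=\mathbb E\,\mathcal N_x(t),\qquad \mathcal N_\infty(t)=\sup_x\mathcal N_x(t).$$
Thus $\mathcal N(t)\le\mathcal N_\infty(t)\le\kappa^2/t$.

**Assumption 3.3 (Regularity).** $f_\rho=L^rg$ with $r\in(0,1]$ and $\|g\|_\rho\le R$.

**Assumption 3.4 (Capacity).** $\mathcal N(t)\le Q^2t^{-\gamma}$ for all $t>0$, with $\gamma\in[0,1]$.

**Assumption 3.5 (Compatibility).** $\mathcal N_\infty(t)\le Ft^{-\alpha}$ for all $t>0$, with $\alpha\in[\gamma,1]$.

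Throughout, $\delta\in(0,1/3)$ and
$$\lambda=n^{-\frac1{2r+\gamma}},\qquad \ell=\log\frac{4\kappa^2}{\lambda\delta},\qquad \tau=\log\frac2\delta,\qquad D=B(1+Q)+R(1+\kappa^2\sqrt F).$$

### 3.1. The Existing Result

Theorem 3.9 of Li et al. (2023) asserts the rate $\mathcal O(n^{-2r/(2r+\gamma)})$ with high probability under these assumptions, provided $2r+\gamma\ge\alpha$ and $M\gtrsim n^{\alpha/(2r+\gamma)}$. Its proof uses uniform sampling and makes the size requirements explicit:
$$M\ge\max\{67,\,5\mathcal N_\infty(\lambda)\}\,\ell,\qquad n\ge16(\mathcal N_\infty(\lambda)+1)\tau.$$
So the symbol $\gtrsim$ hides a logarithm there. We prove the theorem both with and without it.

### 3.2. Refined Results

**Theorem 3.6.** *Let Assumptions 3.3–3.5 hold with $2r+\gamma\ge\alpha$, and sample the centers uniformly. There is a constant $c_0=c_0(\kappa,F,r,\gamma,\alpha)$ such that either of the conditions*
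$$\text{(a)}\quad M\ge5\mathcal N_\infty(\lambda)\,\ell,\qquad\qquad\text{(b)}\quad M\ge c_0\,n^{\frac\alpha{2r+\gamma}}\log\frac1\delta$$
*implies, with probability at least $1-3\delta$,*
$$\mathcal E(\widehat f_{M,\lambda})-\mathcal E(f_\rho)\le(21D\tau)^2\,n^{-\frac{2r}{2r+\gamma}}.$$

Taking $\alpha=1$ and $F=\kappa^2$ gives their Corollary 3.12, which needs no compatibility assumption.

*Remark 3.7 (The case of equality).* Condition (a) follows from the requirements of Li et al., so it covers every case their proof addresses, including $2r+\gamma=\alpha$. At equality, however, $n^{\alpha/(2r+\gamma)}=n$. Then (b) cannot be met, and (a), like their condition, needs $\mathcal N_\infty(\lambda)\le n/(5\ell)$. Some such restriction is necessary: by Proposition 4.1(i), the conclusion can fail at equality even when $M/n\to1$. For unapproximated KRR ($M=n$) at equality, we claim nothing beyond (a).

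**Corollary 3.8 (Data-dependent sampling).** *Let Assumptions 3.3–3.5 hold with $2r+\gamma\ge\alpha$, and let $n\ge5\mathcal N_\infty(\lambda)\ell$. Put $\tilde d=\max\{1,\widetilde{\mathcal N}(\lambda)\}$ and draw $M\ge5q\tilde d\log(4\tilde d/\delta)$ centers by leverage scores. With probability at least $1-4\delta$, the bound of Theorem 3.6 holds with $57$ in place of $21$, and $\widetilde{\mathcal N}(\lambda)\le4Q^2\delta^{-1}n^{\gamma/(2r+\gamma)}$.*

If $2r+\gamma>\alpha$, the condition on $n$ holds for all large $n$. In particular, $\alpha=\gamma$ permits every $r\in(0,1]$.

## 4. Comparison and Discussion

*Table 1. Conditions for the rate $n^{-2r/(2r+\gamma)}$ with uniform centers and fixed confidence.*

| Analysis | Range | Order of $M$ |
|---|---|---|
| Rudi et al. (2015) | $r\ge1/2$ | $\mathcal N_\infty(\lambda)\log n$ |
| Lin & Cevher (2018) | $2r+\gamma>1$ | $n^{1/(2r+\gamma)}\log n$ |
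| Li et al. (2023) | $2r+\gamma\ge\alpha$ | $\mathcal N_\infty(\lambda)\log n$ |
| Wang & Wang (2026), up to logarithms | $2r+\gamma>\alpha$ | $\mathcal N_\infty(\lambda)$ |
| Theorem 3.6 | $2r+\gamma\ge\alpha$ | $\min\{\mathcal N_\infty(\lambda)\log n,\ n^{\alpha/(2r+\gamma)}\}$ |

Like these analyses, ours compares empirical and population norms and controls a residual mean. The saving lies in what is done with those two facts.

- **No formula for the estimator.** Only its minimizing property is used. Projected resolvents and data-dependent intermediate estimators need no analysis.
- **No operator interpolation.** The Nyström error is compared directly with the bias. This removes the Cordes inequality, the products of fractional powers, and the split at $r=1/2$.
- **No imported Nyström bound.** One sampling lemma, proved below, serves the training set and both kinds of centers.
- **No sampling operator on $L^2_{\rho_X}$.** Lemmas A.20 and A.21 of Li et al. treat evaluation at the sample as a bounded map on that space, which it generally is not. Lemma A.5 below avoids this step.

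Two natural strengthenings are false. Neither example is needed for the proof of Theorem 3.6.

**Proposition 4.1.** *Let $r=1/12$ and $\gamma=1/6$, so that the target rate is $n^{-1/2}$. In each case below there is a fixed pair $(K,\rho)$, with bounded kernel and outputs and satisfying Assumptions 3.3 and 3.4, for which $n^{1/2}\|\widehat f_{M,\lambda}-f_\rho\|_\rho^2\to\infty$ in probability along a subsequence.*

*(i) Assumption 3.5 holds with $\alpha=2r+\gamma$, the centers are uniform, and $M$ is suitably chosen with $M/n\to1$.*

*(ii) The centers are drawn by exact leverage scores, with any $M\gtrsim n^{\gamma/(2r+\gamma)}$.*

Part (ii) contradicts Corollary 3.15 of Li et al. as printed, which omits the compatibility assumption. The quantity $\mathcal N_\infty$ depends only on $K$ and $\rho_X$, so no choice of centers reduces it. Corollary 3.8 is a corrected version.

## 5. Conclusion

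The agnostic Nyström rate follows from two orthogonal projections and two concentration bounds. Since the centers need to approximate only one function, their number needs no logarithmic factor in $n$.

## A. Proofs

We use the following Hilbert norms on $\mathcal H$:
$$\|h\|_t^2=\|h\|_\rho^2+t\|h\|_K^2=\langle h,(C+t)h\rangle_K,\qquad \|h\|_{n,\lambda}^2=\frac1n\sum_{i=1}^nh(x_i)^2+\lambda\|h\|_K^2.$$
In $\langle\cdot,\cdot\rangle_t$, evaluation at $x$ is represented by $(C+t)^{-1}K_x$, whose squared norm is $\mathcal N_x(t)$.

### A.1. Concentration Inequalities

**Proposition A.1 (Golden–Thompson; Bhatia, 1997, §IX.3).** *Real symmetric matrices satisfy $\operatorname{Tr}e^{X+Y}\le\operatorname{Tr}(e^Xe^Y)$.*

**Proposition A.2 (Bernstein; Pinelis, 1994, Theorem 3.4).** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. centered vectors in a separable Hilbert space, with $\|\zeta_i\|\le b$ and $\mathbb E\|\zeta_i\|^2\le v$. With probability at least $1-\delta$,*
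$$\Big\|\frac1n\sum_i\zeta_i\Big\|\le\sqrt{\frac{2v\tau}n}+\frac{2b\tau}{3n}.$$

**Lemma A.3 (Sampling).** *Let $\phi_1,\dots,\phi_m$ be i.i.d. in a separable Hilbert space with $\|\phi_i\|^2\le b$. Suppose $T=\mathbb E[\phi_i\otimes\phi_i]\preceq I$ and $d\ge\max\{1,\operatorname{Tr}T\}$. If $m\ge5b\log(4d/\delta)$, then $\|\frac1m\sum_i\phi_i\otimes\phi_i-T\|\le3/4$ with probability at least $1-\delta$.*

*Proof.* Projecting onto the first $k$ basis vectors preserves the hypotheses, and the norm in question increases to its full value as $k\to\infty$. So we may assume finite dimension.

Fix a sign and put $Y_i=\pm(\phi_i\otimes\phi_i-T)/(2b)$. Then $\mathbb EY_i=0$, $\|Y_i\|\le1/2$ and $\mathbb EY_i^2\preceq T/(4b)$. The function $\psi(s)=e^s-1-s$ is nonnegative, and at most $3s^2/5$ for $|s|\le1/2$. Hence $\mathbb Ee^{Y_i}\preceq I+\beta T$ with $\beta=3/(20b)$.

Let $S_k=Y_1+\dots+Y_k$ and $a_k=\mathbb E\operatorname{Tr}\psi(S_k)=\mathbb E\operatorname{Tr}(e^{S_k}-I)$. By Proposition A.1, independence and $\mathbb ES_k=0$,
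$$a_{k+1}-a_k\le\beta\,\mathbb E\operatorname{Tr}(Te^{S_k})=\beta\big(\operatorname{Tr}T+\mathbb E\operatorname{Tr}(T\psi(S_k))\big)\le\beta(d+a_k).$$
Thus $a_m\le de^{\beta m}$. Put $s=3m/(8b)$. Since $s\ge2$, we have $\psi(s)\ge e^s/2$. By Markov's inequality, $S_m$ has an eigenvalue above $s$ with probability at most $2de^{\beta m-s}=2de^{-9m/(40b)}\le\delta/2$. Sum over the two signs. □

Take $\phi_i=(C+\lambda)^{-1/2}K_{z_i}$ with $z_i$ i.i.d. from $\rho_X$, $b=\mathcal N_\infty(\lambda)$ and $d=\kappa^2/\lambda$, and test on $(C+\lambda)^{1/2}h$. If $m\ge5\mathcal N_\infty(\lambda)\ell$, then with probability at least $1-\delta$,
$$\Big|\frac1m\sum_{i=1}^mh(z_i)^2-\|h\|_\rho^2\Big|\le\frac34\|h\|_\lambda^2\qquad\text{for all }h\in\mathcal H.\tag{1}$$

### A.2. Error Decomposition

Let $f_\lambda=L(L+\lambda)^{-1}f_\rho$, the minimizer of $\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2$ over $\mathcal H$. Its normal equation is
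$$\lambda\langle f_\lambda,h\rangle_K=\langle f_\rho-f_\lambda,h\rangle_\rho\qquad\text{for all }h\in\mathcal H.\tag{2}$$
Since $\lambda^{1-r}\sigma^r\le\sigma+\lambda$ for $\sigma\ge0$, its bias satisfies
$$\|f_\rho-f_\lambda\|_\rho=\|\lambda(L+\lambda)^{-1}L^rg\|_\rho\le R\lambda^r.\tag{3}$$
Define
$$\zeta_i=(y_i-f_\lambda(x_i))(C+\lambda)^{-1}K_{x_i},\qquad \xi=\frac1n\sum_{i=1}^n(\zeta_i-\mathbb E\zeta_i),\qquad \Delta=\min_{u\in\mathcal H_M}\|f_\lambda-u\|_\lambda.$$

**Lemma A.4.** *If (1) holds for the training inputs, then for any choice of centers,*
$$\|\widehat f_{M,\lambda}-f_\rho\|_\rho\le\underbrace{4\|\xi\|_\lambda}_{\text{sample error}}+\underbrace{3\Delta}_{\text{Nyström error}}+\underbrace{R\lambda^r}_{\text{bias}}.$$

*Proof.* By (1), $\frac12\|h\|_\lambda\le\|h\|_{n,\lambda}\le\frac32\|h\|_\lambda$. By (2), $\langle\mathbb E\zeta_i,h\rangle_\lambda=\lambda\langle f_\lambda,h\rangle_K$. Expanding the objective therefore gives
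$$\widehat J(f_\lambda+h)=\widehat J(f_\lambda)-2\langle\xi,h\rangle_\lambda+\|h\|_{n,\lambda}^2.$$
Write $\langle\xi,\cdot\rangle_\lambda=\langle\eta,\cdot\rangle_{n,\lambda}$, so that $\|\eta\|_{n,\lambda}\le2\|\xi\|_\lambda$. Then $\widehat J(f)=\|f-f_\lambda-\eta\|_{n,\lambda}^2+\text{const}$. Hence $\widehat f_{M,\lambda}=\Pi(f_\lambda+\eta)$, where $\Pi$ is the $\langle\cdot,\cdot\rangle_{n,\lambda}$-orthogonal projection onto $\mathcal H_M$. It follows that
$$\tfrac12\|\widehat f_{M,\lambda}-f_\lambda\|_\lambda\le\|\Pi\eta\|_{n,\lambda}+\|f_\lambda-\Pi f_\lambda\|_{n,\lambda}\le2\|\xi\|_\lambda+\tfrac32\Delta.$$
Combine this with (3). □

### A.3. Estimates for Error Terms

#### A.3.1. Sample error

**Lemma A.5.** *If $2r+\gamma\ge\alpha$ and $n\ge5\mathcal N_\infty(\lambda)\ell$, then $\|\xi\|_\lambda\le2D\tau\lambda^r$ with probability at least $1-\delta$.*

*Proof.* We check the two hypotheses of Proposition A.2. Conditioning on $x_i$, and using (3) and $\lambda^{-\gamma}=n\lambda^{2r}$,
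$$\mathbb E\|\zeta_i\|_\lambda^2\le B^2\mathcal N(\lambda)+\mathcal N_\infty(\lambda)\|f_\rho-f_\lambda\|_\rho^2\le n(BQ+R)^2\lambda^{2r}.$$

For the uniform bound, let $\sigma_j\in(0,\kappa^2]$ be the nonzero eigenvalues of $L$, with $L^2_{\rho_X}$-orthonormal eigenfunctions $e_j\in\mathcal H$. These are orthogonal in $\langle\cdot,\cdot\rangle_t$, with $\|e_j\|_t^2=1+t/\sigma_j$. Bessel's inequality gives
$$\sum_j\frac{\sigma_j}{\sigma_j+t}e_j(x)^2\le\mathcal N_x(t)\le Ft^{-\alpha}.$$
Cauchy–Schwarz, applied to $f_\lambda=\sum_j\frac{\sigma_j^{1+r}}{\sigma_j+\lambda}\langle g,e_j\rangle_\rho e_j$, gives
$$f_\lambda(x)^2\le R^2\sum_j\sigma_j^{2r}\frac{\sigma_j}{\sigma_j+\lambda}e_j(x)^2.$$
Group the terms by $t/2<\sigma_j+\lambda\le t$, for $t=2\lambda,4\lambda,\dots$. There are at most $\log_2(4\kappa^2/\lambda)\le5\ell/3$ groups. Within a group, $\sigma_j+t\le3(\sigma_j+\lambda)$ and $\sigma_j\le\kappa^2\min\{t,1\}$. So each group contributes at most
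$$3\kappa^4\min\{t,1\}^{2r}Ft^{-\alpha}\le3\kappa^4F\lambda^{-\gamma}$$
to the sum, because $2r-\alpha\ge-\gamma$. Thus $\|f_\lambda\|_\infty^2\le5\ell\kappa^4FR^2\lambda^{-\gamma}$. Since $\mathcal N_\infty(\lambda)\le n/(5\ell)$,
$$\|\zeta_i-\mathbb E\zeta_i\|_\lambda\le2(B+\|f_\lambda\|_\infty)\sqrt{\mathcal N_\infty(\lambda)}\le2n(B+\kappa^2R\sqrt F)\lambda^r.$$
Proposition A.2 and $\tau\ge1$ finish the proof. □

#### A.3.2. Nyström error

**Lemma A.6.** *Suppose $\|h\|_\lambda^2\le c\lambda\|h\|_K^2$ for every $h\in\mathcal H$ that vanishes at the centers. Then $\Delta\le cR\lambda^r$.*

*Proof.* Let $h$ be the component of $f_\lambda$ orthogonal to $\mathcal H_M$ in $\langle\cdot,\cdot\rangle_K$. It vanishes at the centers, and $\Delta\le\|h\|_\lambda$. By (2) and (3),
$$\|h\|_\lambda^2\le c\lambda\|h\|_K^2=c\lambda\langle f_\lambda,h\rangle_K=c\langle f_\rho-f_\lambda,h\rangle_\rho\le cR\lambda^r\|h\|_\lambda.\qquad\square$$

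The next lemma is needed only to remove the logarithm.

**Lemma A.7.** *Let $\alpha>0$. There is $c_1=c_1(\kappa,F,\alpha)$ such that $M\ge c_1\lambda^{-\alpha}\log(1/\delta)$ uniform centers give $\Delta\le3R\lambda^r$ with probability at least $1-\delta$.*

*Proof.* Put $t_j=2^j\lambda$ and $m_j=\lceil16Ft_j^{-\alpha}\rceil$. Let $J\ge1$ be the least integer with $t_J\ge\kappa^2$. Summing a geometric series gives $m:=\sum_{j<J}m_j\le c_1\lambda^{-\alpha}/2$ for a suitable $c_1$.

By (2), $f_\lambda=Lw_0$ with $w_0=(f_\rho-f_\lambda)/\lambda$. For $j=0,\dots,J-1$, let $u_j\in\mathcal H_M$ be the average of $w_j(z)K_z$ over $m_j$ fresh centers $z$, and set
$$w_{j+1}=(C+t_j)^{-1}(Lw_j-u_j).$$
Given the earlier batches, $w_{j+1}$ is an average of i.i.d. centered vectors. Therefore
$$\mathbb E\|w_{j+1}\|_{t_j}^2\le\frac{\mathcal N_\infty(t_j)}{m_j}\,\mathbb E\|w_j\|_\rho^2\le\frac1{16}\mathbb E\|w_j\|_\rho^2.$$
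As $\|\cdot\|_\rho\le\|\cdot\|_\lambda\le\|\cdot\|_{t_j}$, we get $\mathbb E\|w_j\|_\lambda\le4^{-j}\|w_0\|_\rho$ for $j\ge1$.

The identities $Lw_j=u_j+t_jw_{j+1}+Lw_{j+1}$ telescope to
$$f_\lambda-\sum_{j<J}u_j=\sum_{j<J}t_jw_{j+1}+Cw_J.$$
Using $\|Cw_J\|_\lambda\le t_J\|w_J\|_\lambda$ and (3),
$$\mathbb E\Big\|f_\lambda-\sum_{j<J}u_j\Big\|_\lambda\le\lambda\|w_0\|_\rho\Big(\sum_{j\ge0}2^j4^{-j-1}+2^{-J}\Big)\le R\lambda^r.$$
By Markov's inequality, a group of $m$ centers fails to approximate $f_\lambda$ within $3R\lambda^r$ with probability at most $1/3$. There are at least $\lceil\log(1/\delta)\rceil$ independent groups, and one success suffices. □

### A.4. Proof of Main Results

*Proof of Theorem 3.6.* **Condition (a).** Here $n\ge M\ge5\mathcal N_\infty(\lambda)\ell$. With probability at least $1-3\delta$, inequality (1) holds for the training inputs and for the centers, and the bound of Lemma A.5 holds.

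If $h$ vanishes at the centers, (1) gives $\|h\|_\rho^2\le\frac34\|h\|_\lambda^2$, that is, $\|h\|_\lambda^2\le4\lambda\|h\|_K^2$. Lemma A.6 yields $\Delta\le4R\lambda^r$. By Lemma A.4,
$$\|\widehat f_{M,\lambda}-f_\rho\|_\rho\le(8D\tau+13R)\lambda^r\le21D\tau\lambda^r.$$

**Condition (b).** Put $\vartheta=\alpha/(2r+\gamma)$ and take $c_0\ge\max\{2,10F\}$. From $n\ge M$ we get $n^{1-\vartheta}\ge c_0\log(1/\delta)\ge c_0$. This forces $\vartheta<1$. For $c_0$ large enough, it also forces $n$ to be so large that $n^{1-\vartheta}\ge10F\log(4\kappa^2/\lambda)$. Averaging the two lower bounds gives $n\ge5Fn^\vartheta\ell\ge5\mathcal N_\infty(\lambda)\ell$.

It remains to show $\Delta\le4R\lambda^r$ with probability at least $1-\delta$. For $\alpha>0$, use Lemma A.7 with $c_0\ge c_1$. For $\alpha=0$, Lemma A.3 with $b=d=\max\{1,F\}$ gives (1) for the centers once $c_0$ is large, and Lemma A.6 applies. Conclude as under (a). □

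*Proof of Corollary 3.8.* Condition on a training set satisfying (1) and the bound of Lemma A.5. Let $\widehat C=\frac1n\sum_iK_{x_i}\otimes K_{x_i}$, so that $l_\lambda(i)=\frac1n\langle K_{x_i},(\widehat C+\lambda)^{-1}K_{x_i}\rangle_K$.

Apply Lemma A.3 to $\phi=(np_i)^{-1/2}(\widehat C+\lambda)^{-1/2}K_{x_i}$ with $i\sim p$. Here $T=\widehat C(\widehat C+\lambda)^{-1}$, $b=q\tilde d$ and $d=\tilde d$. With probability at least $1-\delta$, every $h$ vanishing at the centers satisfies
$$\|h\|_\lambda^2\le4\|h\|_{n,\lambda}^2\le16\lambda\|h\|_K^2.$$
Lemmas A.6 and A.4 give $\|\widehat f_{M,\lambda}-f_\rho\|_\rho\le(8D\tau+49R)\lambda^r\le57D\tau\lambda^r$.

Finally, (1) implies $\widehat C+\lambda\succeq(C+\lambda)/4$, so $\widetilde{\mathcal N}(\lambda)\le\frac4n\sum_i\mathcal N_{x_i}(\lambda)$. By Markov's inequality, the right side exceeds $4\mathcal N(\lambda)/\delta$ with unconditional probability at most $\delta$. □

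### A.5. Proof of Proposition 4.1

Both examples force a large prediction at an unobserved point. Rare points of high leverage are a known obstacle for least squares (see Vaškevičius & Zhivotovskiy, 2023).

**Construction.** For each $k\in\{4,4^2,4^3,\dots\}$, choose a multiple $n=n_k$ of $k$, sufficiently large in terms of $k$. Put $\lambda=n^{-3}$, $\pi=k^{-4}$ and $m=\lceil e^k\rceil$. Stage $k$ consists of $\nu$ blocks, where $\nu=k^2$ in (i) and $\nu=1$ in (ii). Each block has its own orthonormal vectors $u,v,e_1,\dots,e_m$, orthogonal to those of all other blocks, and the following points.

| Example | Point $x$ | Mass $\rho_x$ | Feature $K_x$ |
|---|---|---|---|
| both | $A$ | $\pi$ | $\sqrt{\lambda/\pi}\,u$ |
| (i) | $A'$ | $\pi$ | $\lambda(v+\sum_ie_i)$ |
| (i) | $a$ | $1/n$ | $(u+v)/n$ |
| (i) | $b_i$, $i\le m$ | $k/n$ | $(k/n)e_i$ |
| (ii) | $b$ | $n^{-2}$ | $kn^{-1/2}(u+v)$ |

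The kernel is the inner product of the features. On each block set $y=f_\rho(x)=\theta\langle u-v,K_x\rangle$, where $\nu\theta^2\lambda=(kn)^{-1/2}$. Put the remaining mass on a point at infinity with zero feature and label. For large $n_k$, the features and labels tend to zero as $k\to\infty$. So $K$ is continuous on the one-point compactification and $y$ is bounded.

**The assumptions.** On the span of a block's features, $C\succeq\lambda/3$. The block contributes at most $2\theta^2\lambda$ to $\|f_\rho\|_\rho^2$. Stage $k$ therefore contributes $\mathcal O(k^{-1/2})$ to $\|L^{-r}f_\rho\|_\rho^2$, which proves Assumption 3.3.

Next,
$$\mathcal N_x(t)=\sup_{h\ne0}\frac{h(x)^2}{\|h\|_t^2}\le\min\Big\{\frac1{\rho_x},\frac{K(x,x)}t\Big\}.$$
Stage $k$ has a number of points depending only on $k$, each with $\rho_xK(x,x)\le2k^3\lambda$. We may thus arrange $\sum_x(\rho_xK(x,x))^{1/12}\le1$. This gives Assumption 3.4:
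$$\mathcal N(t)\le\sum_x\min\{1,\rho_xK(x,x)/t\}\le\min\{t^{-1/12},t^{-1/6}\}.\tag{4}$$
In (i) we also have $K(x,x)\le2\rho_x^2$, so $\mathcal N_\infty(t)\le(2/t)^{1/3}$.

The estimator decouples over blocks, and the law of the sample counts in stage $k$ depends only on $k$ and $n_k$. We can therefore compute limits as $n\to\infty$ with $k$ fixed, and then choose $n_k$ large.

**Part (i).** Take $M=n-n/k$. Call a block *bad* if:

- $A$ and $A'$ are centers;
- $a$ occurs exactly once in the sample and is not a center;
- one point $b_\omega$ is absent from the sample, and all other $b_i$ are centers.

The counts of centers and non-centers at the points $a,b_i$ converge jointly to independent Poisson variables. In the limit, blocks are independently bad with probability
$$\frac1{ek}\cdot me^{-k}(1-e^{1-k})^{m-1}\ge\frac{e^{-4}}k.$$
So one of the $k^2$ blocks is bad with probability tending to one as $k\to\infty$.

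On a bad block the trial functions are $\theta\big(su+z(v+e_\omega)+\sum_{i\ne\omega}z_ie_i\big)$. Let $N_i$ count the occurrences of $b_i$. Up to coefficients tending to zero in probability, the block's objective divided by $\theta^2\lambda$ is
$$(s-1)^2+(s+z)^2+s^2+2z^2+\sum_{i\ne\omega}(1+k^2N_i)z_i^2.$$
This uniformly strongly convex quadratic is minimized at $s=3/8$, $z=-1/8$, $z_i=0$. Hence the estimator has $|z|\ge1/9$ with probability tending to one. The point $b_\omega$ alone then contributes $k^3\lambda\theta^2z^2\ge k^{1/2}n^{-1/2}/81$ to the excess risk.

**Part (ii).** The point $b$ is absent from the sample with probability at least $1-1/n$. In that case, the total leverage of the copies of $A$ tends to $1/2$ in probability.

The copies of any point $x$, with empirical mass $\hat\rho_x$, have total leverage at most $\min\{1,\hat\rho_xK(x,x)/\lambda\}$. Jensen's inequality and (4) give $\mathbb E\widetilde{\mathcal N}(\lambda)\le n^{1/4}$. So $M\gtrsim n^{1/2}$ draws include $A$ with probability tending to one.

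The estimator on the block is then $\theta su$ with $s\to1/2$ in probability. With probability tending to one, the point $b$ contributes $k^2\lambda\theta^2s^2\ge k^{3/2}n^{-1/2}/5$ to the excess risk. □
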